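\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\size}{\mathfrak{M}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\sweep}{\mathcal{T}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\di}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title[ReLU networks below the conjugate gradient bound]{ReLU networks with skip connections beat the conjugate gradient bound for linear systems on meshes}
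\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the size of ReLU networks that map a symmetric positive definite matrix of order $n$ and a right-hand side to the solution of the linear system. The sparsity pattern is that of a discretization on a fixed quasi-uniform mesh in $d$ dimensions, and otherwise only spectral bounds with ratio $\kappa$ are known. Emulating the conjugate gradient polynomial takes $n\sqrt{\kappa}$ weights. For networks with skip connections, evaluated in exact real arithmetic, we show that $n$ weights suffice for $d=2$, which is optimal, and that $n\min\{\kappa^{1/4},n^{1/3}\}$ weights suffice for $d=3$. The error is uniform over all admissible inputs. If a set of inputs of arbitrarily small probability may be excluded, then $n\kappa^{1/2-1/d}$ weights suffice for every $d\geq2$. All bounds are up to powers of logarithms of $n$, $\kappa$, and the inverse accuracy.
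\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the number of weights that a neural network needs to approximate the solution map $(A,r)\mapsto x$ of the linear system
\begin{equation}\label{eq:system}
Ax=r .
\end{equation}
The matrix $A\in\R^{n\times n}$ is symmetric positive definite, its condition number is at most $\kappa$, and it has the sparsity pattern of a finite element or finite difference method in $d$ dimensions. Since $\kappa$ grows under mesh refinement and with the contrast of the coefficients, the central question is how the size of the network depends on it.

Earlier bounds were obtained by emulating an algorithm, with every multiplication replaced by the network of Yarotsky~\cite{Yar17}. The Neumann series gives inversion networks of cubic size in $n$~\cite{KPRS22}, and Strassen's algorithm lowers the exponent to $\log_27$~\cite{RBP26}. The closest work to ours is that of D\"orich, Maier, and Ullmer~\cite{DMU26}. They emulate the Chebyshev polynomial behind the conjugate gradient (cg) method and obtain $n\sqrt\kappa$ weights, up to logarithms, for matrices with $\Oh(n)$ entries. They leave open whether pre-conditioning can remove the factor $\sqrt\kappa$.

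Fast pre-conditioners are known if the matrix has more structure. Examples are multigrid networks for uniformly elliptic diffusion problems~\cite{HGE23} and solvers for diagonally dominant systems~\cite{ST14}. For the class of~\cite{DMU26}, where only the pattern and spectral bounds are prescribed, the classical alternative to the cg method is nested dissection~\cite{Geo73,LRT79}. With the recent bound $\omega\leq9/4$ on the exponent of matrix multiplication~\cite{Ope26,Pas26}, it takes $n^{9/8+o(1)}$ operations for $d=2$ and $n^{3/2+o(1)}$ operations for $d=3$.

We show that, on this whole class and up to logarithms, the factor $\sqrt\kappa$ can be removed for $d=2$ and replaced by $\kappa^{1/4}$ for $d=3$. If accuracy is only required with high probability, it can be replaced by $\kappa^{1/2-1/d}$ in every dimension $d\geq2$. As in~\cite{Yar17,GKP20}, but in contrast to~\cite{DMU26}, our networks may connect layers that are not adjacent. The proofs use this freedom as well as exact real arithmetic.

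The outer method is an overlapping Schwarz iteration. With subdomains of width $t$ mesh cells, it needs about $\sqrt\kappa/t$ steps for every matrix in the class. For $d=3$ this gives no gain in the usual operation count, because the triangular factors of the subdomain matrices have about $t$ entries per unknown. A network, however, can hold many entries as the digits of a single neuron. We use this to compute the factors at a cost proportional to their number of entries, and then to apply them at a cost far \emph{below} their number of entries.

Packing integers into long numbers is the classical Kronecker substitution. It gives a quadratic algorithm for matrix multiplication on machines with unit-cost integer division~\cite{LZ08}. Reading digits with a deep network goes back to~\cite{BMM98}, see also~\cite{Yar18}. The obstacle in our setting is continuity. A network cannot round every input to an integer, and a single non-integer digit spoils all digits after it. The familiar remedy of repeating the computation on shifted grids~\cite{Kol57,LSYZ21} needs more copies than there are inputs. We instead allow non-integer digits, arrange that few terms contribute to their fractional parts, and compute these fractional parts separately and exactly.

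\subsection*{Outline of the paper}
Section~\ref{sec:notation} fixes the setting and recalls the bound of~\cite{DMU26}. Section~\ref{sec:results} states the main theorems and their consequences for finite element matrices. Section~\ref{sec:prelim} constructs the networks for dense matrices. The main theorems are proved in Sections~\ref{sec:uniform} and~\ref{sec:prob}, and Section~\ref{sec:ext} lists open questions.

\section{Notation}\label{sec:notation}

We write $[b]=\{0,\dots,b-1\}$, and $\di{s}$ for the distance from $s\in\R$ to the nearest integer. The Euclidean and spectral norms are denoted by $\norm{\cdot}_2$, and the largest absolute value of an entry by $|\cdot|_\infty$. The dimension $d\geq2$ and a constant $c_0\geq1$ are fixed throughout. Generic constants $C$ depend only on $d$ and $c_0$.

\begin{definition}\label{def:pattern}
A \emph{$d$-dimensional pattern} is a map $\xi\colon\{1,\dots,n\}\to\{1,\dots,N\}^d$ with $N^d\leq c_0n$ that takes each value at most $c_0$ times. A matrix $A\in\R^{n\times n}$ \emph{has the pattern} $\xi$ if $A_{ij}=0$ whenever $|\xi(i)-\xi(j)|_\infty>1$. For $0<\lambda\leq\Lambda$, the set $\Adm$ of \emph{admissible inputs} consists of all pairs $(A,r)$ such that $A$ is symmetric, has the pattern $\xi$, has its spectrum in $[\lambda,\Lambda]$, and $\norm{r}_2\leq\Lambda$. We set $\kappa=\Lambda/\lambda$.
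\end{definition}

A matrix is passed to a network as the vector of the $\Oh(n)$ entries that the pattern allows.

\begin{definition}\label{def:network}
A \emph{network} $\Phi$ with input $\mathrm{x}_0$ is given by matrices $W_l$ and vectors $b_l$, $l=1,\dots,L$. With $\varrho(s)=\max\{0,s\}$ applied to each component, it computes
\[
\mathrm{x}_l=\varrho\bigl(W_l(\mathrm{x}_0,\dots,\mathrm{x}_{l-1})+b_l\bigr)\quad(l<L),\qquad
\Phi(\mathrm{x}_0)=W_L(\mathrm{x}_0,\dots,\mathrm{x}_{L-1})+b_L .
\]
Its number of weights $\size(\Phi)$ is the total number of non-zero entries of all $W_l$ and $b_l$. Entries of $W_l$ that act on $\mathrm{x}_0,\dots,\mathrm{x}_{l-2}$ are \emph{skip connections}.
\end{definition}

For an accuracy $\epsilon\in(0,1)$ we set $\ell=\log_2(2n\kappa/\epsilon)$. Our point of comparison is the following special case of the main result of~\cite{DMU26}.

\begin{theorem}[{cf.~\cite[Thm.~3.2 and Rem.~3.4]{DMU26}}]\label{thm:cg}
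There is a network $\Phi$ without skip connections such that $\norm{A^{-1}r-\Phi(A,r)}_2\leq\epsilon$ on $\Adm$ and $\size(\Phi)\leq C\ell^C\,n\sqrt\kappa$.
\end{theorem}

\section{Main results}\label{sec:results}

\subsection{Abstract results}

The first theorem has the same inputs and the same error criterion as Theorem~\ref{thm:cg}.

\begin{theorem}[uniform approximation]\label{thm:uniform}
Let $d\in\{2,3\}$. For every $d$-dimensional pattern, all $0<\lambda\leq\Lambda$, and every $\epsilon\in(0,1)$, there is a network $\Phi$ with skip connections such that
\[
\sup_{(A,r)\in\Adm}\norm{A^{-1}r-\Phi(A,r)}_2\leq\epsilon
\]
and
\begin{itemize}
\item[(i)] $\size(\Phi)\leq C\ell^C\,n$ \ if $d=2$,
\item[(ii)] $\size(\Phi)\leq C\ell^C\,n\min\{\kappa^{1/4},n^{1/3}\}$ \ if $d=3$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{sec:uniform}.
\end{proof}

In learning problems, the error is usually measured with respect to a distribution of inputs. This permits a smaller exponent.

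\begin{theorem}[approximation in probability]\label{thm:prob}
Let $d\geq2$. For every $d$-dimensional pattern, all $0<\lambda\leq\Lambda$, all $\epsilon,\delta\in(0,1)$, and every Borel probability measure $\mathbb{P}$ on $\Adm$, there is a network $\Phi$ with skip connections such that
\[
\mathbb{P}\bigl(\norm{A^{-1}r-\Phi(A,r)}_2>\epsilon\bigr)\leq\delta
\qquad\text{and}\qquad
\size(\Phi)\leq C\ell^C\,n\,\kappa^{1/2-1/d}.
\]
The bound on the size does not depend on $\delta$ or $\mathbb{P}$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:prob}.
\end{proof}

\begin{remark}
The inputs $A=\Lambda I$, $r=\pm\Lambda e_i$ show that a uniformly accurate network depends on every entry of $r$. Hence $\size(\Phi)\geq n$, and Theorem~\ref{thm:uniform}(i) is optimal up to the logarithmic factor. In Theorem~\ref{thm:prob} one may clip the outputs to $[-\kappa,\kappa]$ and take $\delta=\epsilon^2/(4n\kappa^2)$. The mean squared error is then at most $2\epsilon^2$.
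\end{remark}

\begin{remark}\label{rem:nonsym}
Let $A$ have the pattern $\xi$ and singular values in $[\lambda,\Lambda]$, without being symmetric or definite. Then $A^\top A$ has the pattern $\lceil\xi/2\rceil$. A symmetric approximation of $A^\top A$ and an approximation of $A^\top r$ cost $C\ell^Cn$ weights. Thus both theorems hold for these matrices with $\kappa^2$ in place of $\kappa$. In particular, the bound in Theorem~\ref{thm:uniform}(i) is unchanged.
\end{remark}

\begin{remark}
The networks are very deep, and some of their weights and neurons carry a number of significant digits that grows polynomially with the size of the subdomains or of the system. The theorems therefore describe expressive power. They do not provide floating point algorithms of the stated cost.
\end{remark}

\subsection{Application to finite element methods}

Consider finite elements of fixed degree, for a scalar equation or a system, on a quasi-uniform mesh of width $h$ of a fixed bounded domain. Cover the domain by a Cartesian grid whose width is a sufficiently large multiple of $h$, and let $\xi(i)$ be a grid cell that meets the support of the $i$th basis function. This is a $d$-dimensional pattern with $c_0$ independent of $h$. For second-order elliptic problems we have $\kappa\sim h^{-2}\sim n^{2/d}$, and the sizes compare as follows, up to logarithms.

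\begin{center}
\begin{tabular}{llcc}
\toprule
 & error & $d=2$ & $d=3$\\
\midrule
Theorem~\ref{thm:cg} (\cite{DMU26}) & uniform & $n^{3/2}$ & $n^{4/3}$\\
Theorem~\ref{thm:uniform} & uniform & $n$ & $n^{7/6}$\\
Theorem~\ref{thm:prob} & in probability & $n$ & $n^{10/9}$\\
\bottomrule
\end{tabular}
\end{center}

The differential operator enters only through $\kappa$. In two dimensions, the size is nearly linear whenever $\kappa$ is bounded by a power of $n$. Under this condition the result covers elasticity with high contrast, strongly anisotropic diffusion, and fourth-order problems. By Remark~\ref{rem:nonsym}, it also covers Stokes and Helmholtz systems under the same condition.

\section{Preliminaries for the proofs}\label{sec:prelim}

It is convenient to describe networks as \emph{circuits}. A circuit is a straight-line program in which every gate forms an affine combination, the maximum, or the minimum of two earlier values. Since $s=\varrho(s)-\varrho(-s)$ and $\max\{s,u\}=s+\varrho(u-s)$, a circuit with $M$ gates is a network with $\Oh(M)$ weights. Because of the skip connections, a value that has been computed once remains available at no cost.

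This section proves the following two results. In them, $\Ot$ hides a fixed power of $\log(2b/\zeta)$ and of $\log(2bP/\zeta)$, respectively.

\begin{theorem}[matrix products]\label{thm:product}
Let $b\in\N$ and $\zeta\in(0,1)$. A circuit with $\Ot(b^2)$ gates computes $XY$ up to an entrywise error $\zeta$ for all $X,Y\in[-1,1]^{b\times b}$.
\end{theorem}

The second result concerns matrices that depend on few parameters. After one preparation step, such a matrix can be applied to vectors with fewer gates than it has entries.

\begin{theorem}[stored matrices]\label{thm:stored}
Let $b,P\in\N$ and $\zeta\in(0,1)$. Let $\mathcal{Y}\subset[-1,1]^{b\times b}$ be covered by $2^P$ balls of radius $\zeta/(20b)^3$ with respect to $|\cdot|_\infty$. Then there are circuits $\Phi^{\mathrm{store}}$ and $\Phi^{\mathrm{apply}}$ such that
\[
\bigl|XY-\Phi^{\mathrm{apply}}(\Phi^{\mathrm{store}}(Y),X)\bigr|_\infty\leq\zeta
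\qquad\text{for all }Y\in\mathcal{Y},\ X\in[-1,1]^{1\times b},
\]
and
\begin{itemize}
\item[(i)] $\Phi^{\mathrm{store}}$ has $\Ot(b^2+P)$ gates,
\item[(ii)] $\Phi^{\mathrm{apply}}$ has $\Ot(b^{3/2}+P)$ gates.
\end{itemize}
\end{theorem}

Both proofs are at the end of the section. All auxiliary computations are exact. Some intermediate values are correct only under a stated condition. If it fails, we call them \emph{void} and treat them as arbitrary real numbers. The other values are bounded by a polynomial in the dimensions and in the bounds on the data. We fix a power of two $U$ above this bound, and in the lemmas $\Ot$ hides a fixed power of $\log U$.

\subsection*{Scalar operations}
Let $g(s)=\int_0^s\fl{u}\,du$, which is the piecewise linear interpolant of $s(s-1)/2$ at the integers. For $h\in(0,\frac12]$ define
\[
\mu(s,u)=g(s+u)-g(s)-g(u),\qquad \fl{s}_h=\frac{g(s+h)-g(s-h)}{2h}.
\]
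Up to scaling, $\mu$ is the approximate product of~\cite{Yar17}. It satisfies $|\mu(s,u)-su|\leq\frac14$. More importantly for us,
\begin{equation}\label{eq:exact}
\mu(s,u)=su\qquad\text{if $s$ or $u$ is an integer,}
\end{equation}
because $g(s+u)-g(s)=\int_0^u(s+\fl{v})\,dv$ for $s\in\Z$. The \emph{soft floor} $\fl{s}_h$ is the mean of $\fl{\cdot}$ over $[s-h,s+h]$. It is non-decreasing, lies in $[s-1,s]$, and equals $\fl{s}$ if $\di{s}\geq h$.

\begin{lemma}\label{lem:scalar}
Fix $h\in(0,\frac12]$ and $\tau\in(0,1)$. For arguments bounded by $U$, each of the following is computed with $\Ot(1)$ gates, regardless of $h$ and $\tau$: the functions $\di{\cdot}$, $\mu$, and $\fl{\cdot}_h$; quotient and remainder of an integer on division by a power of two; and the map $(j,u)\mapsto\tau^ju$ for integers $j\geq0$.
\end{lemma}

\begin{proof}
Let $|s|\leq2^m$ and $d_l=\dist(s,2^l\Z)$. Then $d_{m+1}=|s|$ and $d_l=\min\{d_{l+1},2^l-d_{l+1}\}$. As in~\cite{Yar17}, the interpolant of $s^2$ at the integers is $2^m|s|-\sum_{l=1}^m2^{l-1}d_l$. This gives $\di{s}=d_0$ and $g$. For $j\in\Z$, the quotient $\fl{j/2^l}$ is the soft floor of $(j+\frac12)/2^l$ with parameter $2^{-l-1}$. In particular, we obtain the binary digits $j_l$ of $j\geq0$. Finally, $\tau^ju$ results from the successive updates $u\leftarrow\mu(1-j_l,u)+\tau^{2^l}\mu(j_l,u)$.
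\end{proof}

We use three further operations with $\Oh(1)$ gates. The first is the median of three numbers. The second is the cutoff $\chi_{\alpha,\alpha'}$, which equals $1$ on $(-\infty,\alpha]$, equals $0$ on $[\alpha',\infty)$, and is linear in between. The third is
\[
w\star u=\max\bigl\{-Uw,\min\{u,Uw\}\bigr\},\qquad w\in[0,1].
\]
This number lies between $0$ and $u$. We have $1\star u=u$ for $|u|\leq U$, and $0\star u=0$ even if $u$ is void.

There are two ways to pass from a real number $s$ to integers. First, since the sets $\{s:\di{s-a/3}<0.1\}$, $a=0,1,2$, are disjoint,
\begin{equation}\label{eq:three}
\text{at least two of the three numbers $\fl{s-a/3}_{0.1}$ are integers in $(s-2,s]$.}
\end{equation}
As in~\cite{LSYZ21}, a median then removes the effect of the third one. Second, the \emph{splitting} of $s$ consists of the numbers
\[
w_1=\fl{s}_{0.1}-2\fl{s/2}_{0.05},\qquad w_0=1-w_1,\qquad m_a=a+2\fl{(s-a+\tfrac12)/2}_{0.1}\quad(a=0,1).
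\]
On $[s-0.1,s+0.1]$ the floor function takes at most one even and one odd value, and $w_a$ is the fraction of this interval on which it has parity $a$. If $w_a>0$ and $m$ is the corresponding value, then $m-0.1<s<m+1.1$, and the formula gives $m_a=m$. If $w_a=0$, then $m_a$ is void.

Next we unpack digits that need not be integers. A \emph{residue} of $s\in\R$ is a triple of bounded real numbers, at least two of which are congruent to $s$ modulo~$1$. By~\eqref{eq:three}, the $1$-periodic functions
\[
\phi_a(s)=s-\fl{s-a/3}_{0.1}\in[0,2],\qquad a=0,1,2,
\]
form a residue of $s$.

\begin{lemma}[unpacking]\label{lem:unpack}
Let $V\geq1$ and $0<\tau\leq1/(8V)$. A circuit with $\Ot(b)$ gates computes any $c\in[-V,V]^b$ from the number $\sum_{j\in[b]}\tau^jc_j$ and residues of all $c_j$.
\end{lemma}

\begin{proof}
The given sum $s$ satisfies $|s-c_0|\leq V\tau/(1-\tau)\leq\frac17$. If $u\equiv c_0$ modulo $1$, it follows that $c_0=u+\fl{s-u+\frac12}_{0.1}$. The median over the three entries $u$ of the residue is therefore $c_0$. We continue with $(s-c_0)/\tau$.
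\end{proof}

\subsection*{Lists}
An \emph{item} is a pair of a real \emph{key} and a bounded \emph{value}. Sorting is a standard way to answer many queries to a list at once~\cite{NS81}. The next lemma shows that this can be done exactly with continuous gates. No assumption is made on the keys of items with value zero, or on the other queries.

\begin{lemma}[range sums]\label{lem:range}
Let $\gamma>0$. There is a circuit with $\Ot(M)$ gates that takes $M$ items and $M$ real queries and has the following property. For each query $y$ such that all items with key in $[y-\gamma,y+\gamma]$ have value zero, it returns the sum of the values of the items with key below $y$.
\end{lemma}

\begin{proof}
Add the queries as items with value zero, and sort the keys with Batcher's network~\cite{Bat68}, which has $D=\Oh(\log^2(2M))$ layers of comparators. Let $\eta=\gamma/(2D+1)$. A comparator maps the keys $(s,s')$ to $(\min\{s,s'\},\max\{s,s'\})$. It also computes $w=1-\chi_{0,\eta}(s-s')$ and maps the values $(u,u')$ to
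\begin{equation}\label{eq:swap}
\bigl(u+w\star(u'-u),\ u'-w\star(u'-u)\bigr).
\end{equation}
The new values lie between the old ones and have the same sum. If $w\in\{0,1\}$, the values move with their keys. Otherwise $|s-s'|<\eta$.

Let $y$ be a query as in the statement and $\Sigma$ the desired sum. We claim that after $l$ layers all wires with key within distance $\gamma-l\eta$ of $y$ carry the value zero, and that the values on wires with key below $y$ add up to $\Sigma$. In the step from $l$ to $l+1$, only comparators with $|s-s'|<\eta$ need attention. If one of the two keys is within $\gamma-(l+1)\eta$ of $y$, both values are zero and stay zero. Otherwise both keys lie on the same side of $y$, and the sum is preserved. This proves the claim.

After sorting, replace the values by their prefix sums. Now every wire with key within $\gamma-D\eta$ of $y$ carries $\Sigma$. Send the prefix sums backwards through the network, applying~\eqref{eq:swap} with the stored numbers $w$. The map~\eqref{eq:swap} fixes pairs of equal values. By the same induction, after $l$ backward layers every wire whose key in the forward pass was within $\gamma-(D+l)\eta$ of $y$ carries $\Sigma$. For $l=D$ this includes the input wire of $y$.
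\end{proof}

Suppose that all items with non-zero value have integer keys. With $\gamma=\frac14$ and queries at half-integers, we then obtain the sum of the values over any interval of integers. In particular, $M$ \emph{lookups} in a table of $M$ numbers cost $\Ot(M)$ gates, and void addresses do not affect the other answers.

\begin{lemma}[residues]\label{lem:residue}
Consider lists of $M$ items in which every item with non-zero value has its key in $[\nu,\nu+0.4]$ for some $\nu\in[M]$. Assume that there are numbers $c_\nu$ such that, for all $\theta\in[0.1,0.3]$, the values with key in $[\nu,\nu+\theta]$ add up to $c_\nu$ modulo $1$. Then a circuit with $\Ot(M)$ gates computes residues of all $c_\nu$.
\end{lemma}

\begin{proof}
Clip the keys to $[0,M]$, and let $F(s)$ be the sum of the values with key at most $s$. Lemma~\ref{lem:range} gives $F(\nu-0.3)$. Fix $a\in\{0,1,2\}$. By assumption, $\phi_a\circ F$ has a constant value $\varphi_\nu\in[0,2]$ on $I_\nu=[\nu+0.1,\nu+0.3]$. The numbers $\varphi_\nu-F(\nu-0.3)$ for the three choices of $a$ form a residue of $c_\nu$. It remains to compute $\varphi_\nu$. Since keys can lie anywhere in $I_\nu$, we query every gap between them.

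Sort the keys together with all numbers $\nu+0.15$ and $\nu+0.25$. Let $s_1\leq s_2\leq\dots$ be the midpoints of consecutive elements and $\Delta_1,\Delta_2,\dots$ their distances. Put $\gamma=1/(40(M+1))$. For each $\nu$ there is an index $l$ with $s_l\in[\nu+0.15,\nu+0.25]$ and $\Delta_l\geq4\gamma$. Let $\widehat F_l$ be the answer of Lemma~\ref{lem:range} to the query $s_l$, and set
\[
w_l=\min\bigl\{1-\chi_{3\gamma,4\gamma}(\Delta_l),\ \chi_{0.05,0.1}(\di{s_l-0.2})\bigr\},\qquad
v_l=\fl{s_l}_{0.1}+w_l\star\tfrac12\phi_a(\widehat F_l).
\]
If $w_l>0$, then $\widehat F_l=F(s_l)$ and $s_l\in I_{\nu'}$ for some $\nu'$. In this case $v_l\leq\nu'+\varphi_{\nu'}/2\leq\nu'+1$, and the first inequality is an equality if $w_l=1$. If $w_l=0$, then $v_l=\fl{s_l}_{0.1}$. Consequently, $v_l\leq\nu+\varphi_\nu/2$ whenever $s_l\leq\nu+0.9$, with equality for some $s_l\in I_\nu$.

Let $\bar v_l=\max\{0,v_1,\dots,v_l\}$, and form the items with key $s_l$ and value $\bar v_l-\bar v_{l-1}$. Those with key in $(\nu+0.3,\nu+0.9]$ have value zero. Hence Lemma~\ref{lem:range} answers the query $\nu+0.6$ with $\nu+\varphi_\nu/2$.
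\end{proof}

\subsection*{A rounded product}
Theorems~\ref{thm:product} and~\ref{thm:stored} follow from one construction. Let $b\geq4$ be a power of four and $b'\in\{1,b\}$. Indices range over $i\in[b']$ and $k,j\in[b]$. Set
\[
S=4b^2/\zeta,\qquad \tau=(5S)^{-2},\qquad q(s)=\fl{s/b}_{1/(10b)}.
\]
Thus $q(s)$ is the mean of $\fl{u/b}$ over $|u-s|\leq0.1$. It is an integer if $\dist(s,b\Z)\geq0.1$, and $|q(s+j)-s/b|\leq1$. For a given $s$, at most one of the $b$ numbers $q(s+j)$ is not an integer. For $m\in\Z$ we also note that
\begin{equation}\label{eq:floor}
\fl{(m+j)/b}=\alpha(m)+\mathbf{1}_{j\geq m^*},\qquad m^*=(-m)\bmod b,\quad\alpha(m)=\frac{m+m^*}{b}-1 .
\end{equation}

Let $X\in[-1,1]^{b'\times b}$, $Y\in[-1,1]^{b\times b}$, and $x=SX$. A \emph{rounding} of $Y$ consists of numbers $z_{ikj}$ and \emph{margins} $e_{ikj}\in[0,0.4]$ such that $|z_{ikj}-SY_{kj}/b|\leq1$, and $z_{ikj}\in\Z$ whenever $e_{ikj}\geq0.1$. We define
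\[
T_{ikj}=\mu\bigl(q(x_{ik}+j),z_{ikj}\bigr),\qquad G_{ij}=\sum_kT_{ikj},\qquad H_{ik}(j)=\sum_{j'\geq j}\tau^{j'}z_{ikj'} .
\]
Then $|T_{ikj}-S^2b^{-2}X_{ik}Y_{kj}|\leq2S/b+\frac54\leq4S/b$, and hence
\begin{equation}\label{eq:G}
|b^2S^{-2}G-XY|_\infty\leq\zeta,\qquad |G|_\infty\leq3S^2 .
\end{equation}
The rounding has too many entries to be read completely. We access it in two ways.

A \emph{probe} is a circuit that receives one number $j$ for each pair $(i,k)$. For every pair whose number lies in $[b]$, it returns $z_{ikj}$, $e_{ikj}$, and $H_{ik}(j)$.

A \emph{register} is a collection of \emph{slots}. Each slot holds the endpoints of an interval $[w^-,w^+]\subset[0,1]$ and is \emph{active} if $w^-<w^+$. An active slot also holds a triple $(i,k,j)$ together with $z_{ikj}$ and $e_{ikj}$. In the other slots these data are void. We require that, for every triple with $e_{ikj}<0.4$, the intervals of the active slots holding this triple partition $[0,1]$, up to endpoints. The \emph{share} of a slot in a number $u$ is $w^+\star u-w^-\star u$. It is zero for an inactive slot. The shares of the slots that hold a triple with $e_{ikj}<0.4$ add up to $u$.

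\begin{proposition}\label{prop:core}
Given $x$ and a register with $M$ slots, the matrix $G$ is computed exactly with $\Oh(1)$ probes and $\Ot(b'b+M)$ further gates.
\end{proposition}

\begin{proof}
By~\eqref{eq:G} and Lemma~\ref{lem:unpack}, it suffices to compute the packed rows $\sum_j\tau^jG_{ij}$ and residues of all $G_{ij}$.

(a) \emph{Packed rows.} Fix $(i,k)$ and suppose that $m$ is an integer in $(x_{ik}-2,x_{ik}]$. Let $\mathcal J$ consist of the three indices $(m^*-a)\bmod b$, $a=0,1,2$. For $j\notin\mathcal J$, the interval $(m+j-1,m+j+3)$ contains no multiple of $b$, so $q(x_{ik}+j)=\fl{(m+j)/b}$. With~\eqref{eq:exact} and~\eqref{eq:floor} we obtain
\[
\sum_j\tau^jT_{ikj}=\alpha(m)H_{ik}(0)+H_{ik}(m^*)+\sum_{j\in\mathcal J}\tau^j\Bigl(T_{ikj}-\fl{(m+j)/b}\,z_{ikj}\Bigr).
\]
Every product on the right has an integer or a power of $\tau$ as a factor. So four probes and $\Ot(1)$ gates per pair $(i,k)$ evaluate this expression. We do so for the three candidates for $m$ in~\eqref{eq:three} and take the median. Summation over $k$ gives the packed rows.

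(b) \emph{Residues.} For a triple $(i,k,j)$, whose indices we omit, let $e'=\dist(x_{ik}+j,b\Z)$. Consider two items with the common key $bi+j+\min\{e,e'\}$ and the values
\[
u'=\chi_{0.3,0.4}(e')\star T,\qquad u=\chi_{0.3,0.4}(e)\star(T-u').
\]
We have $u+u'=T$ if $\min\{e,e'\}\leq0.3$, and $T\in\Z$ if $\min\{e,e'\}\geq0.1$. Therefore the list of all these items satisfies the assumption of Lemma~\ref{lem:residue} with $c_{bi+j}=G_{ij}$. It is too long, but the assumption is unaffected if items with value zero are added or removed, or if an item is divided into several with the same key.

Fix $(i,k)$. If $\di{x_{ik}}\geq0.4$, then $u'=0$ for all $j$. Otherwise $m=\fl{x_{ik}+\frac12}_{0.1}$ is the integer nearest to $x_{ik}$, only $j=m^*$ can have $u'\neq0$, and $e'=\di{x_{ik}}$ for this $j$. We probe at $m^*$, compute $T$ and the key, and emit one item with value $\chi_{0.3,0.4}(\di{x_{ik}})\star T$. This is correct in both cases, as the value is zero whenever $m$ is void.

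Each slot looks up the entry $x_{ik}$ for its triple, computes $u$ and the key, and emits one item whose value is its share in $u$. Since $u\neq0$ implies $e<0.4$, this accounts for all values $u$. The resulting list has $b'b+M$ items, and Lemma~\ref{lem:residue} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
After padding with zeros, $b\geq4$ is a power of four. Let $b'=b$ and $y=SY$, and use the rounding
\[
z_{ikj}=q(y_{kj}+i),\qquad e_{ikj}=\min\{0.4,\dist(y_{kj}+i,b\Z)\}.
\]
The register has one slot for each pair $(k,j)$, with the interval $[0,\chi_{0.4,0.45}(\di{y_{kj}})]$. If the slot is active, then $m=\fl{y_{kj}+\frac12}_{0.05}$ is the integer nearest to $y_{kj}$, and we let the slot hold the triple $(m^*,k,j)$. This is a register, since $e_{ikj}<0.4$ implies $\di{y_{kj}}<0.4$ and $i=m^*$.

By Proposition~\ref{prop:core} and~\eqref{eq:G}, it remains to build a probe with $\Ot(b^2)$ gates. A lookup of $y_{kj}$ gives $z_{ikj}$ and $e_{ikj}$. The number $H_{ik}(j)$ is the sum of $\tau^{j'}z_{ikj'}$ over $j'\in[b]$ minus the sum over $j'\in[j]$. The set $[j]$ is a disjoint union of dyadic intervals, at most one of each length, which are determined by the binary digits of $j$. For a fixed length $2^l\leq b$, it is thus enough to evaluate
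\begin{equation}\label{eq:dyadic}
\sum_{j':\,\fl{j'/2^l}=c}\tau^{j'}q(y_{kj'}+i)
\end{equation}
for one given $c$ per pair $(i,k)$. With the splitting $w_a,m_a$ of $y_{kj'}$, the definition of $q$ and~\eqref{eq:floor} give
\[
q(y_{kj'}+i)=\sum_{a:\,w_a>0}w_a\bigl(\alpha(m_a)+\mathbf{1}_{i\geq m_a^*}\bigr).
\]
For all $k$, $j'$, and $a$, put $\nu=b(bk+\fl{j'/2^l})$ and form two items. The first has key $\nu$ and value $\tau^{j'}\mu(w_a,\alpha(m_a))$. The second has key $\nu+m_a^*$ and value $\tau^{j'}w_a$. If $m_a$ is void, then $w_a=0$ and both values vanish. Now~\eqref{eq:dyadic} is the sum of the values with key in $b(bk+c)+[0,i]$. Lemma~\ref{lem:range} evaluates these $b^2$ sums with $\Ot(b^2)$ gates for each $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stored}]
Padding increases $b$ by a factor of at most four. We may thus assume that $b=\beta^2\geq4$ is a power of four and that the balls have radius at most $\zeta/(96b^3)$. Let $b'=1$, drop the index $i$, and identify $(k,j)$ with $\nu=bk+j$.

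(a) \emph{The rounding.} Let $h=1/(24b^2)$. For offsets $\theta_\nu\in[0,1]$, set
\[
y_\nu=SY_\nu/b+\theta_\nu,\qquad z_\nu=\fl{y_\nu}_h,\qquad e_\nu=\min\{0.4,\di{y_\nu}/(10h)\}.
\]
This is a rounding of $Y$. We claim that the offsets can be fixed so that
\begin{equation}\label{eq:few}
\#\{\nu:\di{y_\nu}<5h\}\leq P\qquad\text{for every }Y\in\mathcal{Y}.
\end{equation}
Choose them independently and uniformly. For the center of one ball, the probability that more than $P$ indices satisfy $\di{y_\nu}<6h$ is at most $(12hb^2)^{P+1}=2^{-P-1}$. Hence some choice avoids this event for all $2^P$ centers. Within a ball, $y_\nu$ differs from its value at the center by at most $(S/b)\,\zeta/(96b^3)=h$. This proves~\eqref{eq:few}.

(b) \emph{The register.} It has the slots $\sigma\in[4P]$. Let
\[
\psi_\nu=\chi_{4h,4.5h}(\di{y_\nu}),\qquad s_\nu=4\sum_{\nu'<\nu}\chi_{4.5h,5h}(\di{y_{\nu'}}).
\]
By~\eqref{eq:few} we have $0\leq s_\nu\leq4P$ for $0\leq\nu\leq b^2$, and $\psi_\nu>0$ implies $s_{\nu+1}=s_\nu+4$. With the splitting $w_a,m_a$ of $s_\nu+2.5$, form the items with key $m_a$ and value $\min\{w_a,\psi_\nu\}$. If such a value is non-zero, then $m_a$ is an integer of parity $a$ in $(s_\nu+1,s_{\nu+1}-1)$. In particular, no two items with non-zero value have the same key. Lemma~\ref{lem:range} gives the total value $w$ at each key $\sigma$. We assign to slot $\sigma$ the interval $[0,w]$ if $\sigma$ is even, and $[1-w,1]$ if $\sigma$ is odd.

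An active slot $\sigma$ belongs to a unique $\nu$. This $\nu$ is the number of indices $\nu'\in[b^2]$ with $s_{\nu'+1}<\sigma$, and $\sigma$ has distance more than $1$ from all $s_{\nu'+1}$. So Lemma~\ref{lem:range} computes $\nu$, and lookups give $z_\nu$ and $e_\nu$. If $e_\nu<0.4$, then $\psi_\nu=1$, and the active slots of $\nu$ carry the non-degenerate ones among $[0,w_0]$ and $[w_0,1]$. We have thus built a register.

The circuit $\Phi^{\mathrm{store}}$ returns this register and the $2b^{3/2}$ numbers
\[
W_{kc}=\sum_{j\in[\beta]}\tau^jz_{k,c\beta+j},\qquad H_k((c+1)\beta),\qquad k\in[b],\ c\in[\beta],
\]
where $H_k(b)=0$. It has $\Ot(b^2+P)$ gates.

(c) \emph{The probe.} The numbers $0.4-e_\nu$ and $\phi_a(z_\nu)-\phi_a(0)$, $a=0,1,2$, vanish unless $e_\nu<0.4$. For each of these four arrays, let every slot emit an item with key $\nu$ whose value is its share in the entry. By Lemma~\ref{lem:range}, we can then obtain $e_\nu$ and a residue of $z_\nu$ for any $b^{3/2}$ indices $\nu$ with $\Ot(b^{3/2}+P)$ gates.

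Given $j$ for the row $k$, let $c=\fl{j/\beta}$. We look up $W_{kc}$ and $H_k((c+1)\beta)$, and obtain $e_{kj}$ and residues of the $\beta$ numbers $z_{k,c\beta+j'}$ as just described. Lemma~\ref{lem:unpack} recovers these numbers from $W_{kc}$. Separately for each $k$, we then form the $\beta$ tails of the sum defining $W_{kc}$ and select $z_{kj}$ and the tail starting at $j$. Multiplying this tail by $\tau^{c\beta}$ and adding $H_k((c+1)\beta)$ gives $H_k(j)$.

This probe has $\Ot(b^{3/2}+P)$ gates and reads only its own inputs and the output of $\Phi^{\mathrm{store}}$. Proposition~\ref{prop:core} and~\eqref{eq:G} now yield $\Phi^{\mathrm{apply}}$.
\end{proof}

\section{Uniform approximation - proof of Theorem~\ref{thm:uniform}}\label{sec:uniform}

We divide $A$ and $r$ by $\Lambda$. The spectrum of $A$ then lies in $[1/\kappa,1]$, and $x=A^{-1}r$ satisfies $\norm{x}_2\leq\kappa$. From now on, $\Ot$ hides a factor $C\ell^C$. We call a positive number \emph{moderate} if the absolute value of its logarithm is $\Ot(1)$. After rescaling, Theorems~\ref{thm:product} and~\ref{thm:stored} apply to data with moderate bounds and to moderate accuracies. In the same way, a rescaled $\mu$ approximates a product of two scalars with $\Ot(1)$ gates. The three lemmas of this section hold for all $d\geq2$.

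\subsection*{The Schwarz iteration}
Let $t=2^{p-1}\leq N$ with $p\in\N$. For $\nu\in\{0,1\}^d$, let $\Gamma_\nu$ be the set of unknowns $i$ such that $\xi_a(i)\equiv\nu_at$ modulo $2t$ for some coordinate $a$. Let $\Omega_\nu$ be its complement, and let $B_\nu$ be the inverse of the principal submatrix of $A$ on $\Omega_\nu$, extended by zero. With respect to $(u,v)_A=u^\top Av$, the matrix $Q_\nu=I-B_\nu A$ is an orthogonal projection. Its kernel consists of the vectors supported in $\Omega_\nu$.

We number the indices $\nu$ as $1,\dots,2^d$, beginning with $(0,\dots,0)$. Then $|\Gamma_1|\leq Cn/t$, and $\Gamma_1$ is empty if $2t>N$. A \emph{sweep} $\sweep(u,r)$ applies the updates $u\leftarrow u+B_\nu(r-Au)$ for $\nu=1,\dots,2^d,\dots,1$. Thus
\begin{equation}\label{eq:sweep}
\sweep(u,r)=x+E(u-x),\qquad E=Q_1\cdots Q_{2^d}\cdots Q_1 .
\end{equation}
The next lemma follows the usual Schwarz theory~\cite{TW05}. In place of properties of a differential operator, it uses a discrete form of the IMS localization formula~\cite{CFKS87}.

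\begin{lemma}\label{lem:schwarz}
The matrix $E$ is self-adjoint with respect to $(\cdot,\cdot)_A$. Its spectrum lies in $[0,1-\gamma]$, where $\gamma^{-1}=C(1+\kappa/t^2)\geq2$.
\end{lemma}

\begin{proof}
Fix a coordinate $a$ and let $\varphi_i=\pi\xi_a(i)/(2t)$. Products of vectors are taken entrywise. Each row of $A$ has at most $3^dc_0$ non-zero entries, all bounded by $1$, and $|\varphi_i-\varphi_j|\leq\pi/(2t)$ if $A_{ij}\neq0$. Hence
\[
\norm{u\cos\varphi}_A^2+\norm{u\sin\varphi}_A^2=\sum_{i,j}A_{ij}u_iu_j\cos(\varphi_i-\varphi_j)\leq\norm{u}_A^2+Ct^{-2}\norm{u}_2^2 .
\]
So multiplication by $\cos\varphi$ or $\sin\varphi$ is bounded by $C$ in the norm $(\norm{u}_A^2+t^{-2}\norm{u}_2^2)^{1/2}$. Let $\theta_\nu$ be the product over all coordinates $a$ of $\sin^2\varphi$ if $\nu_a=0$ and of $\cos^2\varphi$ if $\nu_a=1$. Then $\sum_\nu\theta_\nu=1$, the vector $\theta_\nu u$ is supported in $\Omega_\nu$, and $\norm{\theta_\nu u}_A\leq C(1+\kappa/t^2)^{1/2}\norm{u}_A$.

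Let $u_0=u$ and $u_\nu=Q_\nu u_{\nu-1}$. By orthogonality,
\[
\Delta^2\coloneqq\norm{u}_A^2-\norm{u_{2^d}}_A^2=\sum_\nu\norm{u_\nu-u_{\nu-1}}_A^2 ,
\]
which gives $\norm{u-u_\nu}_A\leq2^{d/2}\Delta$. Since $(u_\nu,\theta_\nu u)_A=0$, we obtain
\[
\norm{u}_A^2=\sum_\nu(u-u_\nu,\theta_\nu u)_A\leq C(1+\kappa/t^2)^{1/2}\Delta\norm{u}_A .
\]
Therefore $(Eu,u)_A=\norm{u_{2^d}}_A^2=\norm{u}_A^2-\Delta^2$ lies between $0$ and $(1-\gamma)\norm{u}_A^2$.
\end{proof}

Let $R$ be the restriction to $\Gamma_1$, and set $K=RER^\top$ and $f=R\,\sweep(0,r)$. Because $Q_1$ annihilates vectors supported in $\Omega_1$, we have $E=ER^\top R$. With~\eqref{eq:sweep} this gives
\begin{equation}\label{eq:interface}
R\,\sweep(R^\top v,r)=Kv+f,\qquad \sweep(R^\top v,r)-x=ER^\top(v-Rx).
\end{equation}
In particular, $Rx$ is a fixed point of $v\mapsto Kv+f$. We accelerate this map with the second-order Richardson method~\cite{GV61}.

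\begin{lemma}\label{lem:iteration}
Let $\rho=1-\sqrt\gamma$, $v_{-1}=v_0=0$, and
\begin{equation}\label{eq:iteration}
v_{j+1}=(1+\rho^2)(Kv_j+f)-\rho^2v_{j-1}+\eta_j,\qquad\norm{\eta_j}_2\leq\zeta .
\end{equation}
Then $\norm{v_j-Rx}_2\leq\sqrt\kappa\,\bigl(2\kappa(j+1)\rho^j+\zeta/\gamma\bigr)$ for all $j\geq0$.
\end{lemma}

\begin{proof}
From $E=ER^\top R$ we get $K^j=RE^jR^\top$ for $j\geq0$. By Lemma~\ref{lem:schwarz}, the spectral norm of any polynomial in $K$ is at most $\sqrt\kappa$ times the maximum of its absolute value on $[0,1-\gamma]$. Let $\mathrm{U}_j$ be the Chebyshev polynomials of the second kind, and set $F_j=\rho^j\mathrm{U}_j\bigl(\frac{1+\rho^2}{2\rho}K\bigr)$ and $F_{-1}=0$. Since $2\rho/(1+\rho^2)\geq1-\gamma$, we have $\norm{F_j}_2\leq\sqrt\kappa\,(j+1)\rho^j$. The three-term recurrence gives
\[
v_j-Rx=(\rho^2F_{j-1}-F_j)Rx+\sum_{i<j}F_{j-1-i}\,\eta_i ,
\]
and the claim follows from $\sum_j(j+1)\rho^j=1/\gamma$.
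\end{proof}

Combining the lemma with~\eqref{eq:interface} and $\norm{E}_2\leq\sqrt\kappa$, we find a moderate $\zeta$ and a number of steps $J$ such that
\begin{equation}\label{eq:steps}
J=\Ot(1+\sqrt\kappa/t),\qquad\norm{\sweep(R^\top v_J,r)-x}_2\leq\epsilon/2 .
\end{equation}
Moreover, the lemma gives a moderate bound on $v_j$ that uses only the errors of the earlier steps. By induction, it therefore suffices to realize~\eqref{eq:iteration} for vectors below this bound.

\subsection*{The subdomain problems}
We factorize $B_\nu$ by nested dissection~\cite{Geo73}. Fix $\nu$ and shift the coordinates by $t\nu$, so that $\Gamma_\nu$ consists of the unknowns with a coordinate divisible by $2^p$. For $0\leq s\leq p$, let $I_s$ be the set of unknowns in $\Omega_\nu$ with a coordinate divisible by $2^s$. Then $I_0=\Omega_\nu$ and $I_p=\emptyset$. Let $A_0$ be the principal submatrix of $A$ on $I_0$, and $A_s$ its Schur complement on $I_s$. The spectra of all these matrices lie in $[1/\kappa,1]$.

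For $s<p$, a \emph{cube of level $s$} is a set $Z=2^{s+1}(z+[0,1]^d)$, $z\in\Z^d$, whose interior contains an unknown of $I_s$. Let $Z^\circ$ and $\partial Z$ be the sets of unknowns of $I_s$ in the interior and on the boundary of $Z$, respectively. The sets $Z^\circ$ partition $I_s\setminus I_{s+1}$. As $2^s\leq N$,
\begin{equation}\label{eq:count}
\text{there are at most $Cn2^{-sd}$ cubes of level $s$, and }|Z^\circ\cup\partial Z|\leq C2^{s(d-1)} .
\end{equation}
An unknown in the interior of $Z$ is coupled by $A$ only to unknowns in $Z$. Hence the rows of $A_s$ with index in $Z^\circ$ are supported in $Z^\circ\cup\partial Z$. They coincide with the corresponding rows of the Schur complement of the principal submatrix of $A_0$ on the unknowns in $Z$. Set
\[
D_Z=(A_s)_{Z^\circ,Z^\circ},\qquad L_Z=(A_s)_{\partial Z,Z^\circ}D_Z^{-1}.
\]
We call $D_Z^{-1}$, $L_Z$, and $L_Z^\top$ the \emph{blocks} of $Z$. Their spectral norms are at most $\kappa$. We extend them by zero and write $L_s$ for the sum of the $L_Z$ of level $s$. Block elimination gives
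\begin{gather}
A_{s+1}=(A_s)_{I_{s+1},I_{s+1}}-\sum_{Z\text{ of level }s}L_Z\,(A_s)_{Z^\circ,\partial Z},\label{eq:schur}\\
B_\nu=(I-L_0)^\top\cdots(I-L_{p-1})^\top\Bigl(\sum_{Z}D_Z^{-1}\Bigr)(I-L_{p-1})\cdots(I-L_0),\label{eq:factor}
\end{gather}
where the last sum runs over the cubes of all levels. By~\eqref{eq:count}, all blocks together have $\Ot(nt^{d-2})$ entries, even if they are padded to square matrices.

\begin{lemma}\label{lem:factor}
A circuit with $\Ot(nt^{d-2})$ gates computes all blocks, uniformly on $\Adm$, to any prescribed moderate accuracy.
\end{lemma}

\begin{proof}
We first invert a matrix $D$ of order $b\leq n$ with $\norm{I-D}_2\leq1-1/(2\kappa)$. We use the Newton iteration $X_0=I$, $X_{j+1}\approx2X_j-X_jDX_j$, with the products taken from Theorem~\ref{thm:product}. If the error of each step has spectral norm at most $\zeta'/2$, then $\rho_j=\norm{I-X_jD}_2$ satisfies $\rho_{j+1}\leq\rho_j^2+\zeta'$. As long as $4^j\zeta'\leq1$, induction gives
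\[
\rho_j\leq\bigl(1-1/(2\kappa)\bigr)^{2^j}+4^j\zeta',\qquad\norm{X_j}_2\leq6\kappa .
\]
So $\Ot(1)$ steps with a moderate $\zeta'$ reach any moderate accuracy, at a cost of $\Ot(b^2)$ gates.

Now we evaluate the blocks and~\eqref{eq:schur} for $s=0,\dots,p-1$. Only the entries allowed by the pattern and those in the sets $\partial Z\times\partial Z$ are ever non-zero, so~\eqref{eq:count} gives the stated cost. Suppose that the entries of $A_s$ are known up to $\zeta''\leq1/(2n\kappa)$, and that the inversions and products on level $s$ have accuracy $\zeta''$. The perturbed matrices $D_Z$ then satisfy the assumption of the first paragraph. By the identity
\begin{equation}\label{eq:resolvent}
D^{-1}-\widetilde D^{-1}=D^{-1}(\widetilde D-D)\widetilde D^{-1},
\end{equation}
the blocks of level $s$ and $A_{s+1}$ are obtained up to $(2n\kappa)^C\zeta''$. The total amplification $(2n\kappa)^{Cp}$ is moderate, since $p\leq C\ell$.
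\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We show that, after a preparation with $\Ot(nt^{d-2})$ gates, each sweep on a vector of moderate size is evaluated to a prescribed moderate accuracy with $\Ot(n)$ gates.

(a) By~\eqref{eq:factor}, a sweep consists of $\Oh(p)$ linear stages of norm at most $(2n\kappa)^C$. Besides $\Ot(n)$ additions, it contains $\Oh(1)$ products of $A$ with a vector and, for each block, $\Oh(1)$ products of that block with a vector. All intermediate vectors have a moderate bound, and it suffices to compute each of these products to a suitable moderate accuracy. The products with $A$ are computed entry by entry with $\Ot(n)$ gates.

(b) For the products with a block of level $s$, we rescale and pad the block and apply Theorem~\ref{thm:stored} to its transpose, with $b\leq C2^{s(d-1)}$. The accuracy required in (a) determines a moderate radius $\varsigma$ for the covering, measured before rescaling. We compute the blocks by Lemma~\ref{lem:factor} up to $\varsigma/2$.

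The exact block of $Z$ is a function of the principal submatrix of $A_0$ on the unknowns in $Z$. This submatrix has at most $C2^{sd}$ entries allowed by the pattern, all in $[-1,1]$, and its spectrum lies in $[1/\kappa,1]$. By~\eqref{eq:resolvent}, the function has Lipschitz constant at most $(2n\kappa)^C$ on the set of such submatrices. Hence the exact blocks, for all admissible $A$, are covered by $2^P$ balls of radius $\varsigma/2$ with $P=\Ot(2^{sd})$. The computed blocks lie in the concentric balls of radius $\varsigma$, so Theorem~\ref{thm:stored} applies to them.

We run $\Phi^{\mathrm{store}}$ once for each block. By~\eqref{eq:count}, this costs $\Ot(nt^{d-2})$ gates in total. The copies of $\Phi^{\mathrm{apply}}$ in one sweep cost
\[
\sum_{s<p}n2^{-sd}\,\Ot\bigl(2^{3s(d-1)/2}+2^{sd}\bigr)=\Ot(n)
\]
gates, because $3(d-1)/2\leq d$ for $d\leq3$.

(c) If $d=2$, or if $d=3$ and $\kappa^{1/4}\geq N$, let $t$ be the largest power of two with $t\leq N$. Then $\Gamma_1$ is empty, $E=0$, and $\sweep(0,r)=x$. One sweep suffices, and the cost is $\Ot(nN^{d-2})$.

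If $d=3$ and $\kappa^{1/4}<N$, let $t$ be the largest power of two with $t\leq\kappa^{1/4}$. By~\eqref{eq:interface}, each step of~\eqref{eq:iteration} needs one sweep. A last sweep with accuracy $\epsilon/2$ gives the result by~\eqref{eq:steps}. The cost is
\[
\Ot\bigl(nt+n(1+\sqrt\kappa/t)\bigr)=\Ot(n\kappa^{1/4}).
\]
Since $N^d\leq c_0n$, both (i) and (ii) follow.
\end{proof}

\section{Approximation in probability - proof of Theorem~\ref{thm:prob}}\label{sec:prob}

If rare failures are allowed, all digits can be taken to be integers. We can then pack whole columns of $K$, and one step of~\eqref{eq:iteration} costs only as much as the length of the vector $v_j$.

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Let $t$ be the largest power of two with $t\leq\min\{\kappa^{1/(2d)},N\}$. We compute the blocks by Lemma~\ref{lem:factor}. Multiplying entry by entry, we can then evaluate a sweep to any moderate accuracy with $\Ot(nt^{d-2})$ gates. If $2t>N$, one sweep gives $x$, and we are done. Otherwise $t>\kappa^{1/(2d)}/2$. In this case we use two such sweeps, one for $f$ and one in~\eqref{eq:steps}. It remains to compute the $J$ products $Kv_j$ to moderate accuracy.

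(a) Let $\beta=\Ot(1)$ be a sufficiently large integer. To \emph{round} a number $s$ means to form $\fl{2^\beta s+\theta}_h$, with a new independent offset $\theta$ that is uniform in $[0,1]$. The result differs from $2^\beta s$ by at most $1$. Conditionally on the earlier offsets, it is an integer with probability at least $1-2h$. The number $M$ of roundings below does not depend on $h$, and neither does the number of gates. We take $h=\delta/(2M)$. For each fixed input, all roundings then return integers with probability at least $1-\delta$. In (b) and (c) we assume that they do.

(b) Since $Q_\nu^\top=I-AB_\nu$, formula~\eqref{eq:factor} expresses $w\mapsto K^\top w$ as a linear straight-line program with $\Ot(nt^{d-2})$ operations. Its coefficients are $\pm1$, the entries of $A$, and the entries of the blocks. Each path in the program contains at most $p'=\Oh(p)$ multiplications by such entries. We replace every entry by $2^{-\beta}$ times the rounding of its computed value. The new program evaluates $w\mapsto\widetilde K^\top w$ for some matrix $\widetilde K$. If $\beta$ and the accuracy of the blocks are chosen suitably, then $\norm{\widetilde K-K}_2$ is below any prescribed moderate bound. Moreover, $Y=2^{\beta p'}\widetilde K$ is an integer matrix with a moderate bound on its entries.

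By~\eqref{eq:exact}, a circuit with $\Ot(nt^{d-2})$ gates executes the new program \emph{exactly} on any real vector $w$ with $|w|_\infty\leq1$. We apply it once, to $w=(1,\tau,\tau^2,\dots)^\top$ with $\tau$ as chosen below, and obtain $c=Y^\top w$.

(c) Given an iterate $v$, we round its entries to obtain an integer vector $u$. The iterates have a moderate bound, so $|Yu|_\infty\leq V$ for a moderate $V\geq1$ that is known in advance. We take $\tau=1/(8V)$. Again by~\eqref{eq:exact},
\[
\sum_k\mu(u_k,c_k)=w^\top Yu=\sum_j\tau^j(Yu)_j .
\]
The digits $(Yu)_j$ are integers, so $(0,0,0)$ is a residue of each of them. Lemma~\ref{lem:unpack} recovers $Yu$, and $2^{-\beta(p'+1)}Yu$ is the required approximation of $Kv$. This takes $\Ot(|\Gamma_1|)=\Ot(n/t)$ gates.

By~\eqref{eq:steps}, the total number of gates is
\[
\Ot\Bigl(nt^{d-2}+\frac nt\Bigl(1+\frac{\sqrt\kappa}{t}\Bigr)\Bigr)=\Ot\bigl(n\kappa^{1/2-1/d}\bigr).
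\]
For every admissible input, the error is at most $\epsilon$ with probability at least $1-\delta$ over the offsets. By Fubini's theorem, some fixed choice of the offsets fails on a set of $\mathbb{P}$-measure at most $\delta$.
\end{proof}

\section{Possible extensions}\label{sec:ext}

We close with three questions that the proofs leave open.

\subsubsection*{The optimal size in three dimensions}
We do not know whether the exponents $1/4$ and $1/6$ are optimal for $d=3$. For $2t>N$, the proof of Theorem~\ref{thm:uniform} stores the whole factorization of $A$ in $\Ot(n)$ neurons and treats each right-hand side with $\Ot(n)$ weights. Only the computation of these neurons takes $\Ot(n^{4/3})$ weights. A nearly linear bound would follow if they could be obtained without forming the blocks entry by entry.

\subsubsection*{Restricted networks}
Without skip connections, the stored data have to be copied through every layer, and our constructions lose their advantage. They also lose it if each neuron carries only logarithmically many digits. The optimal dependence on $\kappa$ in these models remains open. Our results show that a lower bound of order $n\sqrt\kappa$ for mesh patterns in two or three dimensions would have to restrict the networks in some such way.

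\subsubsection*{General patterns}
Theorem~\ref{thm:cg} has a counterpart for every sparsity pattern, whereas our proofs need subdomains whose boundaries are small compared with their volume. It would be interesting to know whether a uniform bound $\Ot(n\kappa^{1/2-c})$ with $c>0$ holds for all patterns with $\Oh(n)$ entries.

\end{document}
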